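# Weak Sharp Solutions for Equilibrium Problems under a Relaxed Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi's condition yields weak sharp solutions for equilibrium problems whose bifunction satisfies the triangle inequality. We determine when this inequality can tolerate an error of order $d^p$, $p>1$, keeping the usual semicontinuity and lower bound assumptions and imposing Takahashi's condition locally. A bounded complete geodesic space tolerates the error if and only if it is an $\mathbb R$-tree. For monotone bifunctions, it does so if and only if all its closed Lipschitz curves have zero $p$-area. The resulting critical exponents fill exactly the set $\{1\}\cup[2,\infty]$. For monotone bifunctions on the unit ball of a Carnot group of rank at least two, $p$ is allowed if and only if it exceeds the largest degree in a minimal set of defining relations of the Lie algebra.

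*2020 Mathematics Subject Classification.* 49J40, 58E30, 53C23, 53C17.

*Key words and phrases.* Weak sharp solutions, equilibrium problems, Takahashi's condition, $\mathbb R$-trees, Carnot groups.

## 1. Introduction

In 1991, Takahashi [19] gave a descent condition which ensures that a lower semicontinuous function, bounded below on a complete metric space, attains its infimum. His theorem is equivalent to Ekeland's principle [9]. Hamel [13] showed that the same condition bounds the distance to the set of minimizers, so that the minima are weak sharp in the sense of Burke and Ferris [7]. Blum and Oettli [4] and Oettli and Théra [17] extended the existence theorem to bifunctions (see also [3]). In 2015, Al-Homidan, Alshahrani and Ansari [1] obtained the corresponding weak sharpness theorem for equilibrium problems.

These extensions assume the triangle inequality $F(x,y)\le F(x,z)+F(z,y)$, which is restrictive. For example, a monotone bifunction which satisfies it has the form $f(y)-f(x)$. Castellani and Giuli [8] replaced it in Ekeland's principle by cyclic antimonotonicity, that is, by an estimate $F(x,y)\ge f(y)-f(x)$. Such an estimate is also used in the recent work [5]. The algorithmic literature uses another relaxation, the Lipschitz-type condition of Mastroeni [14], which allows a quadratic error in the triangle inequality.

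We ask how large an error the theorem of [1] can tolerate. We allow an error of order $p>1$ and impose Takahashi's condition locally, since otherwise the theorem fails for every $p$ even on an interval. On a bounded complete geodesic space $K$, the answers are as follows.

- For general bifunctions, the theorem survives, with a constant in the error bound, exactly when $K$ is an $\mathbb R$-tree. On every other $K$ it fails even if the triangle inequality is exact for all sufficiently small triangles (Theorem 3.2).
- For monotone bifunctions, it survives exactly when closed Lipschitz curves in $K$ have zero $p$-area (Theorem 3.3). Mastroeni's exponent $p=2$ works only on trees, and every real number $q\ge2$ is the threshold for some compact geodesic disc (Theorem 4.1).

We also find the threshold for monotone bifunctions on Carnot balls (Theorem 4.2). It is $3$ for the first Heisenberg group and $2$ for the higher ones. The counterexamples in these theorems are Lipschitz and satisfy every hypothesis of [1] except the exact triangle inequality. As in [1], no convexity is required of them.

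Several of our tools are known. Lemma 2.4 is Young's argument [22], and the integral built from it is that of the sewing lemma [10, 12]. Homotopy invariance for errors of order greater than two appears in [11]. Lemma 2.6 is a duality in the manner of Whitney [21]. Wenger [20] characterized trees by the vanishing of the integrals $\oint u\,dv$. Central extensions are a standard source of isoperimetric lower bounds [2], and the link between relations and differential forms on Carnot groups is developed by Rumin [18]. We know of no earlier work that identifies the spaces and exponents for which Takahashi's theorem survives such an error.

## 2. Formulations and Preliminaries

Let $(K,d)$ be a nonempty metric space and $F:K\times K\to\mathbb R$. The equilibrium problem (EP) asks for $\bar x\in K$ with
$$F(\bar x,y)\ge0\quad\text{for all }y\in K. \tag{2.1}$$
We write $S$ for its solution set, with $d(x,\emptyset)=\infty$, and $g(x)=\sup_{y\in K}[-F(x,y)]$ for its gap function [15]. The bifunction is *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y$, and *skew* if equality always holds. It is *Lipschitz* if it is Lipschitz on $K\times K$.

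Our starting point is the following result.

**Theorem 2.1** ([4] and [1, Theorem 3.1]). *Let $K$ be complete. Let $F$ vanish on the diagonal, be lower semicontinuous in its second argument and satisfy the triangle inequality, and let $F(\hat x,\cdot)$ be bounded below for some $\hat x$. Suppose that*
$$\text{every }x\notin S\text{ admits }y\ne x\text{ with }F(x,y)+d(x,y)\le0. \tag{2.2}$$
*Then $S\neq\emptyset$ and $d(x,S)\le g(x)$ for all $x\in K$.*

**Definition 2.2.** Let $p>1$. We call $F$ *$p$-admissible* if

(i) $F(x,x)=0$ and $F(x,\cdot)$ is lower semicontinuous for every $x$;

(ii) $F$ has *defect of order $p$*, that is, for some $L\ge0$ and all $x,y,z$,
$$F(x,y)\le F(x,z)+F(z,y)+L\big(d(x,z)+d(z,y)\big)^p; \tag{2.3}$$

(iii) $F(\hat x,\cdot)$ is bounded below for some $\hat x$;

(iv) $\liminf_{y\to x}F(x,y)/d(x,y)\le-1$ for every $x\notin S$.

We say that $F$ *has weak sharp solutions* if $S\ne\emptyset$ and $d(\cdot,S)\le\kappa g$ on $K$ for some $\kappa>0$.

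For $p=2$, condition (ii) is Mastroeni's condition, up to the values of the constants. If $K$ is geodesic and each $F(x,\cdot)$ is convex along geodesics, then (i) and (2.2) imply (iv). If $K$ is bounded, a defect of order $p$ is also a defect of every smaller order, and (ii) and (iii) imply that every $F(x,\cdot)$ is bounded below.

**Remark 2.3.** Three continuous skew bifunctions on $[0,1]$ explain the form of Definition 2.2.

(a) For an odd integer $k\ge p$, the bifunction $-\sin^k(2\pi(y-x))$ is $O(|y-x|^p)$, so it satisfies (i)–(iii). For each $x$ it takes the value $-1$. Thus (2.2) holds and $S=\emptyset$, so (2.2) cannot replace (iv).

(b) The bifunction $2(y-x)\sin\log|y-x|$ satisfies (i)–(iv) with $p=1$ and has no solution. Thus $p>1$ is needed.

(c) The bifunction $(y-x)(1-|y-x|^{p-1}/p)$ is $p$-admissible, with $S=\{0\}$ and $g(x)=x-x^p/p$. Thus we cannot insist on $\kappa=1$.

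A *chain* is a finite sequence $x_0,\dots,x_n$ in $K$. Its length is $\sum d(x_{i-1},x_i)$, and its *$F$-sum* is $\sum F(x_{i-1},x_i)$. Put $c_p=2^p\sum_{k\ge1}k^{-p}$.

**Lemma 2.4.** *If $F$ vanishes on the diagonal and satisfies (2.3), then every chain of length $\ell$ satisfies*
$$F(x_0,x_n)\le\sum_{i=1}^nF(x_{i-1},x_i)+c_pL\ell^p.$$

*Proof.* If $n\ge2$, some interior point satisfies $d(x_{i-1},x_i)+d(x_i,x_{i+1})\le2\ell/(n-1)$. Deleting it does not increase the length, and it raises the $F$-sum by at most $L(2\ell/(n-1))^p$. Repeat until no interior point remains. □

A skew bifunction $G$ with defect of order $p$ will be called a *$p$-cochain*. By skewness, the estimates in (2.3) and Lemma 2.4 are then two-sided.

Let $\gamma:[a,b]\to K$ be $\Lambda$-Lipschitz. A partition of mesh $h$ gives a Riemann sum $\sum G(\gamma(t_{i-1}),\gamma(t_i))$. By Lemma 2.4, any refinement changes this sum by at most
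$$c_pL\Lambda^ph^{p-1}(b-a). \tag{2.4}$$
The sums therefore converge to a number $\int_\gamma G$, with error at most (2.4). This integral is additive under concatenation, changes sign under reversal, and satisfies
$$\Big|\int_\gamma G-G(\gamma(a),\gamma(b))\Big|\le c_pL\,\mathrm{length}(\gamma)^p. \tag{2.5}$$
For continuous $G$, the bound (2.4) also gives
$$\int_{\gamma_n}G\to\int_\gamma G\quad\text{if }\gamma_n\to\gamma\text{ uniformly with bounded Lipschitz constants.} \tag{2.6}$$

A *loop* is a closed Lipschitz curve. To define its area, consider the real vector space generated by symbols $[x,y]=-[y,x]$, where $x,y\in K$. A triple $T=(x,z,y)$ has boundary $\partial T=[x,z]+[z,y]-[x,y]$. On the span of the boundaries, which contains all closed polygons, define the seminorm
$$|P|_p=\inf\Big\{\sum_j|a_j|(\operatorname{diam}T_j)^p:\ P=\sum_ja_j\,\partial T_j\Big\}.$$

**Definition 2.5.** For a loop $\gamma:[0,1]\to K$, let $P_n=\sum_{i=1}^{2^n}[\gamma((i-1)2^{-n}),\gamma(i2^{-n})]$. The *$p$-area* of $\gamma$ is $A_p(\gamma)=\lim_n|P_n|_p$.

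The limit exists because $|P_{n+1}-P_n|_p\le\Lambda^p2^{n(1-p)}$, so that $(P_n)$ is a Cauchy sequence.

**Lemma 2.6.** *We have $A_p(\gamma)=0$ if and only if $\int_\gamma G=0$ for every $p$-cochain $G$.*

*Proof.* A $p$-cochain acts linearly on the symbols $[x,y]$, and $|G(P_n)|\le2^pL|P_n|_p$. This proves one implication.

Suppose that $A_p(\gamma)=a>0$. Choose $n$ with $|P_n|_p\ge2a/3$ and $|P_k-P_n|_p\le a/3$ for all $k\ge n$. The Hahn–Banach theorem gives a linear functional $\lambda$ on the span of the boundaries with $|\lambda|\le|\cdot|_p$ and $\lambda(P_n)=|P_n|_p$. Extend it linearly to the whole space. Then $G(x,y)=\lambda([x,y])$ is a $p$-cochain and $\int_\gamma G\ge a/3$. □

The cochain just obtained need not be continuous. The next lemma repairs this. All $O(\cdot)$ terms are uniform in $x$ and $y$. Note that adding a term $O(d(x,y)^p)$ preserves the property of having defect of order $p$.

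**Lemma 2.7.** *Let $K$ be bounded. Let $F$ be monotone, vanish on the diagonal and have defect of order $p$. Then there are a function $f:K\to\mathbb R$ and a Lipschitz $p$-cochain $H$ such that*
$$F(x,y)=f(y)-f(x)+H(x,y)+O(d(x,y)^p). \tag{2.7}$$
*If $F$ is a $p$-cochain, then $F$ and $H$ have the same integral over every loop.*

*Proof.* We may assume that $D=\operatorname{diam}K>0$. Monotonicity and (2.3) give
$$-L(2d(x,y))^p\le F(x,y)+F(y,x)\le0.$$
Hence $G(x,y)=\frac12(F(x,y)-F(y,x))$ is a $p$-cochain which differs from $F$ by $O(d^p)$. Let $L$ now denote its constant.

Fix $o\in K$. A chain of length $\ell$ from $o$ to $x$ splits into at most $\ell/D+1$ blocks of length at most $2D$. By Lemma 2.4 and (2.3), a block from $u$ to $v$ has $G$-sum at least
$$G(o,v)-G(o,u)-MD,\qquad\text{where } M=(c_p+1)L(2D)^p/D.$$
The whole chain therefore has $G$-sum at least $G(o,x)-M(\ell+D)$. It follows that
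$$f(x)=\inf\{G\text{-sum}+M\cdot\text{length}:\ \text{chains from }o\text{ to }x\}$$
is finite. Clearly $f(y)\le f(x)+G(x,y)+Md(x,y)$. By skewness, the $p$-cochain $G_0(x,y)=G(x,y)-f(y)+f(x)$ satisfies $|G_0|\le Md$.

Put $\rho=d(x,x')+d(y,y')\le2D$. Lemma 2.4 for the chain $x',x,y,y'$ gives constants $A,C$ with
$$|G_0(x',y')-G_0(x,y)|\le M\rho+c_pL(d(x,y)+\rho)^p\le A\rho+Cd(x,y)^p.$$
Hence $G_1(x,y)=\inf_{x',y'}\{G_0(x',y')+A\rho\}$ is Lipschitz, and $G_0-Cd^p\le G_1\le G_0$. Take $H(x,y)=\frac12(G_1(x,y)-G_1(y,x))$.

For the last assertion, the increments of $f$ cancel around a loop, and the remainder contributes nothing in the limit because $p>1$. □

The next lemma produces long descending chains.

**Lemma 2.8.** *Let $K$ be complete and $F$ be $p$-admissible. Let $0<\theta<1$, $\varepsilon>0$ and $0<t<d(x_0,S)$. Then there is a chain $x_0,\dots,x_n$ with*
$$0<d(x_{i-1},x_i)\le\varepsilon,\qquad F(x_{i-1},x_i)\le-\theta\,d(x_{i-1},x_i),$$
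*whose length first reaches $t$ at the last step. In particular, its length lies in $[t,t+\varepsilon]$.*

*Proof.* Call $y$ a successor of $u$ if $0<d(u,y)\le\varepsilon$ and $F(u,y)\le-\theta d(u,y)$. While the length is less than $t$, the current point lies outside $S$ and has a successor by (iv). Choose one whose distance from the current point is at least half the supremum over all successors.

Suppose that the length never reaches $t$. Then $x_n\to z$ with $d(x_0,z)\le t$, so $z\notin S$. Let $\rho_n\to0$ be the length remaining after $x_n$. Lemma 2.4 and lower semicontinuity give $F(x_n,z)\le c_pL\rho_n^p$.

By (iv), there is $y$ with $r=d(z,y)\in(0,\varepsilon)$ and $F(z,y)+Lr^p<-\theta r$. Then (2.3) gives
$$\limsup_nF(x_n,y)\le F(z,y)+Lr^p<-\theta r.$$
So $y$ is a successor of $x_n$ for all large $n$. The steps then eventually have length at least $r/3$, a contradiction. □

The following construction turns a single nonzero loop integral into a problem with no solution.

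**Lemma 2.9.** *Let $K$ be the closed ball of centre $o$ and radius $R$ in a geodesic space. Let $H$ be a Lipschitz $p$-cochain on $K$ with nonzero integral over some loop in the open ball. Then there are $\lambda\in\mathbb R$ and a Lipschitz function $V$ such that $F(x,y)=\lambda H(x,y)+V(y)-V(x)$ satisfies*
$$\liminf_{y\to x}\frac{F(x,y)}{d(x,y)}\le-3\quad\text{for all }x\in K. \tag{2.8}$$
*In particular, $F$ is skew, Lipschitz and $p$-admissible, satisfies (2.2), and has no solution.*

*Proof.* Attach to the loop a geodesic from $o$, traversed in both directions. Parametrize the result as a $1$-Lipschitz, $\ell$-periodic curve $\gamma$ with $\gamma(0)=o$. It stays within some distance $r<R$ of $o$. Multiplying $H$ by a constant, we may assume that its integral over one period is $-3\ell$, and we then take $\lambda=1$. The function
$$b(s)=-3s-\int_{\gamma|[0,s]}H\qquad(s\ge0)$$
is continuous and $\ell$-periodic, with $b(0)=0$.

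Let $|H|\le Md$ and $A=M+3$. Choose $B\ge A$ with $B(R-r)+\min b>AR$, and define the Lipschitz functions
$$W(x)=\min_{s\ge0}\{b(s)+B\,d(x,\gamma(s))\},\qquad V(x)=\min\{A\,d(o,x),\,W(x)\}.$$

Suppose first that $V(x)<W(x)$. Then $x\ne o$, since $W(o)\le0$. For $y$ on a geodesic from $x$ to $o$, we have $y\in K$ and $V(y)\le V(x)-Ad(x,y)$. Hence $F(x,y)\le-3d(x,y)$.

Now suppose that $V(x)=W(x)$, and let $s$ attain the minimum defining $W(x)$. The choice of $B$ forces $d(o,x)<R$. If $x\neq\gamma(s)$, take $y$ near $x$ on a geodesic from $x$ to $\gamma(s)$. Then $y\in K$ and $V(y)\le V(x)-Bd(x,y)$, so again $F(x,y)\le-3d(x,y)$.

If $x=\gamma(s)$, take $y=\gamma(s+h)$ with $h>0$. By (2.5),
$$F(x,y)\le H(x,y)+b(s+h)-b(s)\le-3h+O(h^p).$$
For small $h$ this is negative, so $0<d(x,y)\le h$, and (2.8) follows. □

A bounded geodesic space is a ball in itself of any radius larger than its diameter. In such a space, Lemma 2.9 therefore applies to every loop.

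## 3. Weak Sharp Solutions under a Relaxed Triangle Inequality

We first show that, on bounded complete spaces, only the existence of a solution is at issue.

**Theorem 3.1.** *Let $K$ be a complete metric space and $F$ be $p$-admissible. Then*
$$g(x)\ge t-c_pLt^p\quad\text{for all }x\in K\text{ and all real }t\text{ with }0\le t\le d(x,S). \tag{3.1}$$
*If $K$ is bounded and $S\neq\emptyset$, then $F$ has weak sharp solutions.*

*Proof.* For $0<t<d(x,S)$, Lemmas 2.8 and 2.4 give $y$ with $F(x,y)\le-\theta t+c_pL(t+\varepsilon)^p$. Let $\theta\to1$ and $\varepsilon\to0$. The endpoint values of $t$ follow from continuity and $g\ge0$.

Now let $S\ne\emptyset$ and $0<D=\operatorname{diam}K<\infty$. Choose $\tau\in(0,D]$ with $c_pL\tau^{p-1}\le\frac12$. Taking $t=\tau d(x,S)/D$ gives $d(x,S)\le(2D/\tau)g(x)$. □

By Remark 2.3(c), the order of the remainder in (3.1) cannot be improved.

An *$\mathbb R$-tree* is a uniquely geodesic space in which the union of two segments meeting only at a common endpoint is a segment [6].

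**Theorem 3.2.** *Let $K$ be a bounded complete geodesic space and $p>1$. The following are equivalent.*

(a) *$K$ is an $\mathbb R$-tree.*

(b) *Every $p$-admissible bifunction has weak sharp solutions.*

(c) *Every skew, Lipschitz, $2$-admissible bifunction has a solution.*

(d) *A Lipschitz bifunction has a solution whenever it satisfies (i), (iv) and, for some $r>0$,*
$$F(x,y)\le F(x,z)+F(z,y)\quad\text{for }d(x,z)+d(z,y)\le r.$$

*Proof.* We prove that (a) implies (b) for every $p>1$, which also gives (c). By Theorem 3.1, it suffices to rule out $S=\emptyset$.

Suppose that $S=\emptyset$, and fix $x_0$ and $0<\varepsilon\le D=\operatorname{diam}K$. Apply Lemma 2.8 repeatedly, with $\theta=\frac12$ and with target length and step bound both equal to $\varepsilon/2$. By Lemma 2.4, the endpoints form an infinite sequence with
$$d(x_{i-1},x_i)\le\varepsilon,\qquad F(x_{i-1},x_i)\le-\varepsilon/4+c_pL\varepsilon^p.$$

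Write $|x|=d(x_0,x)$. The points with $|x|\in\varepsilon\mathbb Z$ are the vertices of a combinatorial tree rooted at $x_0$, where the parent of $x$ is the point of $[x_0,x]$ at distance $\varepsilon$ from $x$. Its height is at most $D/\varepsilon$. Let $\pi x$ be the vertex on $[x_0,x]$ with
$$|\pi x|=\varepsilon\max\{\lfloor|x|/\varepsilon\rfloor-1,0\}.$$
Then $d(x,\pi x)\le2\varepsilon$. If $d(x,y)\le\varepsilon$, the common part of $[x_0,x]$ and $[x_0,y]$ has length at least $\max\{|x|,|y|\}-\varepsilon$. It contains both $\pi x$ and $\pi y$, so these vertices are equal or adjacent.

Starting from $x_0,\dots,x_n$, repeatedly delete an interior point whose two neighbours have equal or adjacent images under $\pi$. Consecutive points always have equal or adjacent images, and so are at distance at most $5\varepsilon$. Each deletion therefore raises the $F$-sum by at most $L(10\varepsilon)^p$.

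When the process stops, either one step remains, or the images form a walk from the root with no pauses and no backtracking. In both cases the remaining chain has length at most $5D$. By Lemma 2.4,
$$F(x_0,x_n)\le n\big(-\varepsilon/4+(c_p+10^p)L\varepsilon^p\big)+c_pL(5D)^p.$$
For small $\varepsilon$, the right side tends to $-\infty$ as $n\to\infty$. This is impossible, since $F(x_0,\cdot)$ is bounded below.

Next, (b) implies (d). Indeed, a bifunction as in (d) is bounded, so it has defect of every order.

It remains to show that (c) and (d) fail if $K$ is not an $\mathbb R$-tree. In that case, $K$ contains two different rectifiable arcs with the same endpoints, and hence a simple loop $\gamma$. Divide it into four consecutive closed arcs $J_0,J_1,J_2,J_3$. Opposite arcs are disjoint compact sets, so there are bounded Lipschitz functions $u,v$ on $K$ with
$$v=0\text{ on }J_0,\quad u=1\text{ on }J_1,\quad v=1\text{ on }J_2,\quad u=0\text{ on }J_3.$$
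Put $H(x,y)=\frac12(u(x)+u(y))(v(y)-v(x))$. Then $H(x,z)+H(z,y)-H(x,y)$ equals
$$\tfrac12\big[(u(z)-u(x))(v(y)-v(z))-(u(y)-u(z))(v(z)-v(x))\big].$$
Thus $H$ is a Lipschitz $2$-cochain. Only $J_1$ contributes to its integral over $\gamma$, which equals $1$. Lemma 2.9 gives a counterexample $F_0$ to (c), and for some $L>0$ it satisfies
$$F_0(x,y)\le F_0(x,z)+F_0(z,y)+L\,d(x,z)\,d(z,y).$$

Let $\varphi(t)=t-Lt^2/2$ for $0\le t\le1/L$, and $\varphi(t)=1/(2L)$ for larger $t$. This function is nondecreasing, and $\varphi(a+b)=\varphi(a)+\varphi(b)-Lab$ when $a+b\le1/L$. Hence $F_1=F_0+\varphi\circ d$ satisfies the inequality in (d) with $r=1/L$. By (2.8), $\liminf_{y\to x}F_1(x,y)/d(x,y)\le-2$ everywhere. So $F_1$ is a counterexample to (d). □

For monotone bifunctions, the answer depends on $p$.

**Theorem 3.3.** *Let $K$ be a bounded complete geodesic space and $p>1$. The following are equivalent.*

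(a) *Every monotone $p$-admissible bifunction has weak sharp solutions.*

(b) *Every skew, Lipschitz, $p$-admissible bifunction has a solution.*

(c) *Every loop in $K$ has zero $p$-area.*

(d) *Every monotone bifunction which vanishes on the diagonal and has defect of order $p$ has the form $f(y)-f(x)+O(d(x,y)^p)$.*

*Proof.* Clearly (a) implies (b). If (c) fails, Lemmas 2.6 and 2.7 give a Lipschitz $p$-cochain with a nonzero loop integral, and then (b) fails by Lemma 2.9.

Assume (c), and decompose $F$ as in (2.7). By Lemma 2.6, the integral $f_1(x)$ of $H$ from a fixed point to $x$ does not depend on the path. Applying (2.5) to a geodesic gives $H(x,y)=f_1(y)-f_1(x)+O(d(x,y)^p)$. This proves (d).

Assume (d), and let $F$ be monotone and $p$-admissible. The corresponding function $f$ is lower semicontinuous by (i), and bounded below by (iii) and the boundedness of $K$. Ekeland's principle [9] gives $\bar x$ with $f(y)\ge f(\bar x)-\frac12d(\bar x,y)$ for all $y$. Therefore
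$$\liminf_{y\to\bar x}F(\bar x,y)/d(\bar x,y)\ge-\tfrac12,$$
and $\bar x\in S$ by (iv). Theorem 3.1 now gives (a). □

**Remark 3.4.** A skew bifunction is cyclically antimonotone only if it is exactly of the form $f(y)-f(x)$. Thus Theorem 3.3 covers bifunctions outside the class studied in [8], such as the one in Remark 2.3(c). Statement (d) shows the limit of this gain: the relaxed theorem holds on $K$ only when all the bifunctions concerned have that form up to $O(d^p)$.

## 4. Critical Exponents for Monotone Equilibrium Problems

For a bounded complete metric space $K$, let $E(K)$ be the set of $p>1$ for which every monotone $p$-admissible bifunction has weak sharp solutions. If $p\in E(K)$, then every larger exponent belongs to $E(K)$. We call $\inf E(K)$ the *critical exponent* of $K$, with $\inf\emptyset=\infty$.

**Theorem 4.1.** *The critical exponents of bounded complete geodesic spaces $K$ form the set $\{1\}\cup[2,\infty]$. More precisely:*

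(a) *If $K$ is an $\mathbb R$-tree, then $E(K)=(1,\infty)$. Otherwise $E(K)\subset(2,\infty)$.*

(b) *If $K$ is a bounded closed convex subset of a Banach space or of a complete CAT(0) space, and is not an $\mathbb R$-tree, then $E(K)=(2,\infty)$.*

(c) *For every real $q\ge2$, there is a compact geodesic space $K$, homeomorphic to a disc, with $E(K)=(q,\infty)$.*

(d) *If $K$ is a circle with its length metric, then $E(K)=\emptyset$.*

*Proof.* (a) This follows from Theorem 3.2.

(b) Let $\gamma$ be a loop. Send $(s,t)\in[0,1]^2$ to the point at fraction $s$ of the segment from $\gamma(0)$ to $\gamma(t)$. This map is Lipschitz. A square grid then expresses $P_n$ as the sum of the boundaries of $2\cdot4^n$ triples of diameter $O(2^{-n})$. Hence $A_p(\gamma)=0$ for $p>2$. Apply Theorem 3.3 and (a).

(c) We use a version of the Grushin plane. Let $K=[-1,1]\times[0,1]$, with coordinates $(a,b)$. A *staircase* is a finite concatenation of horizontal and vertical segments, with no vertical segment on the axis $a=0$. Assign length $|\Delta a|$ to a horizontal segment and $|\Delta b|/|a|^{q-1}$ to a vertical one. Let $d$ be the infimum of the lengths of staircases joining two points.

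Making the vertical move at an abscissa with $|a|\ge|\Delta b|^{1/q}$ gives the upper bound in
$$|\Delta a|+|\Delta b|\le d\le|\Delta a|+3|\Delta b|^{1/q}.$$
So $d$ is a length metric inducing the usual topology, and $K$ is compact and geodesic.

For a staircase $\sigma$, let $j(\sigma)$ be the total increment of $b$ along its segments in $\{a>0\}$. If $\sigma$ is closed and has length $\ell$, then $|j(\sigma)|\le\ell^q$. Indeed, $j(\sigma)=0$ if $\sigma$ misses the axis, and otherwise $|a|\le\ell$ along $\sigma$.

Choose staircases $\sigma_{xy}$ from $x$ to $y$ of length at most $2d(x,y)$, with $\sigma_{yx}$ the reverse of $\sigma_{xy}$. By the bound just proved, $G(x,y)=j(\sigma_{xy})$ is a $q$-cochain. The same bound gives $|j(\sigma)-G(x,y)|\le(3\ell)^q$ for every staircase of length $\ell$ from $x$ to $y$, so $\int_\sigma G=j(\sigma)$. The counterclockwise boundary of $K$ has integral $1$. By Lemma 2.6 and Theorem 3.3, $q\notin E(K)$.

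Now let $p>q$. By Lemmas 2.6 and 2.7 and Theorem 3.3, it suffices to show that every Lipschitz $p$-cochain $H$ has zero loop integrals. By (2.6), we need only consider closed staircases. By additivity, we need only consider boundaries of rectangles whose vertical sides are off the axis.

A rectangle which misses the axis splits into $n^2$ rectangles of perimeter $O(1/n)$. By (2.5), its boundary integral is $O(n^{2-p})$, and hence zero. Any other rectangle can therefore be replaced by its intersection with the strip $|a|\le r$, for arbitrarily small $r$. This intersection splits into at most $\lceil r^{-q}\rceil$ rectangles of perimeter at most $6r$. Its boundary integral is $O(r^{p-q})$, and hence also zero.

(d) Let $G(x,y)$ be the signed length of the shorter arc from $x$ to $y$, and zero for antipodal points. It is bounded, and additive on small triples, so it is a $p$-cochain for every $p$. Its integral around the circle is nonzero. Apply Lemma 2.6 and Theorem 3.3. □

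We turn to Carnot groups. Let $\mathbb G$ be a simply connected nilpotent Lie group whose Lie algebra $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_\nu$ is graded and generated by $\mathfrak g_1$. Its rank is $\dim\mathfrak g_1$. Fix an inner product on $\mathfrak g_1$ and an orthonormal basis $(X_i)$, viewed as left-invariant vector fields. Let $d$ be the Carnot–Carathéodory metric.

We use the following standard facts, which include the Chow and ball–box theorems (see [16]).

- The metric $d$ is left-invariant, proper and geodesic, and it induces the manifold topology.
- The dilations $\delta_\tau$ are automorphisms which multiply distances by $\tau$.
- Every $x$ is a finite product $\prod_j\exp(t_jX_{i_j})$ with $\sum_j|t_j|\le C\,d(e,x)$.

Write $\mathfrak g=\mathfrak f/\mathfrak r$, where $\mathfrak f$ is the free Lie algebra on the $X_i$ and $\mathfrak r=\bigoplus_k\mathfrak r_k$ is the graded ideal of relations. Let $m$ be the least integer such that $\mathfrak r$ is generated, as an ideal, by elements of degree at most $m$. If the rank is at least two, then $2\le m\le\nu+1$.

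**Theorem 4.2.** *Let $K$ be the closed unit ball of a Carnot group of rank at least two, with the restriction of $d$. Then $E(K)=(m,\infty)$. For $1<p\le m$, there is a skew, Lipschitz, $p$-admissible bifunction on $K$ with no solution.*

*Proof.* **Step 1: the counterexample.** By the minimality of $m$, some hyperplane of $\mathfrak r_m$ contains $[\mathfrak f_1,\mathfrak r_{m-1}]$. Replacing $\mathfrak r_m$ by this hyperplane gives a graded ideal $\mathfrak r'$. The algebra $\mathfrak g'=\mathfrak f/\mathfrak r'$ belongs to a Carnot group $\mathbb G'$. The kernel of $\mathfrak g'\to\mathfrak g$ is spanned by a central element $Z$ of degree $m$.

Choose a graded linear section $\mathfrak g\to\mathfrak g'$, and let $\sigma:\mathbb G\to\mathbb G'$ be the corresponding map in exponential coordinates. Every $x'\in\mathbb G'$ has a unique expression $\sigma(x)\exp(\zeta(x')Z)$. The function $\zeta$ is continuous, homogeneous of degree $m$, and odd under inversion. So $G(x,y)=\zeta(\sigma(x)^{-1}\sigma(y))$ is skew. Since $Z$ is central,
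$$G(x,y)-G(x,z)-G(z,y)=\zeta\big(\sigma(x^{-1}z)\,\sigma(z^{-1}y)\big).$$
The right side is a continuous function of $(x^{-1}z,z^{-1}y)$, homogeneous of degree $m$. Thus $G$ is an $m$-cochain.

For small $c>0$, a geodesic $\gamma'$ from $e$ to $\exp(cZ)$ projects to a loop $\gamma$ in the open unit ball. We have
$$G(\gamma(s),\gamma(t))+\zeta(\gamma'(t))-\zeta(\gamma'(s))=\zeta\big(\gamma'(s)^{-1}\gamma'(t)\big)=O(|t-s|^m).$$
Summing over fine partitions gives $\int_\gamma G=-c$. Lemmas 2.7 and 2.9 give the required bifunction for $p=m$, and it serves for every $p\in(1,m]$.

**Step 2: for $p>m$, every Lipschitz $p$-cochain $H$ on $K$ has zero loop integrals.** In this step, a staircase is a finite concatenation of curves $t\mapsto x\exp(\pm tX_i)$. By (2.6), we may first shrink a loop by a dilation and then approximate it by staircases. So let $\gamma$ be a closed staircase in the open unit ball.

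For small $\varepsilon>0$, the loop lies in the open ball $U=B(e,1-3\varepsilon)$. Take a smooth probability density $\chi$ supported in $B(e,\varepsilon)$, and put
$$H_\varepsilon(x,y)=\int\chi(h)H(hx,hy)\,dh,\qquad x,y\in B(e,1-\varepsilon).$$
This is a $p$-cochain with the same constant as $H$. By (2.4), $\int_\gamma H_\varepsilon\to\int_\gamma H$ as $\varepsilon\to0$. We show that $\int_\gamma H_\varepsilon=0$.

Let $J_i^0(x,t)$ and $J_i(x,t)$ be the integrals of $H$ and $H_\varepsilon$ along $x\exp(sX_i)$, with $s$ running from $0$ to $t$. The function $J_i^0$ is continuous by (2.6). Since Haar measure is bi-invariant,
$$J_i(x,t)=\int\chi(yx^{-1})J_i^0(y,t)\,dy.$$
Thus $J_i$ is smooth in $x$, and its $x$-derivatives are continuous in $(x,t)$.

Additivity gives $J_i(x,t+s)=J_i(x,t)+J_i(x\exp(tX_i),s)$. Integrating over $0\le s\le\eta=\varepsilon/2$, we obtain for $x\in U$ and small $|t|$
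$$\eta J_i(x,t)=\int_t^{t+\eta}J_i(x,s)\,ds-\int_0^\eta J_i(x\exp(tX_i),s)\,ds.$$
Hence $a_i(x)=\partial_tJ_i(x,0)$ exists and is smooth on $U$. By additivity, $J_i(x,t)=\int_0^ta_i(x\exp(sX_i))\,ds$ along segments in $U$.

Consider the vector fields $Y_i=X_i+a_i\partial_u$ on $U\times\mathbb R$, where $u$ is the last coordinate. They define a Lie algebra homomorphism on $\mathfrak f$ of the form
$$\xi\mapsto\bar\xi+a_\xi\,\partial_u. \tag{4.1}$$
Here $\bar\xi$ is the image of $\xi$ in $\mathfrak g$, and $a_\xi$ is a smooth function on $U$.

Let $\xi\in\mathfrak r_k$ with $k\le m$. In the free Carnot group of step $\max\{\nu,k\}$, write $\exp\xi=\prod_{j=1}^n\exp(t_jX_{i_j})$. This product projects to $e$ in $\mathbb G$. For $x\in U$ and small $\tau>0$, the times $\tau t_j$ therefore determine a closed staircase $\gamma_\tau$ in $U$ based at $x$.

Following the fields $Y_{i_j}$ for the same times leads from $(x,0)$ to $(x,\int_{\gamma_\tau}H_\varepsilon)$. The Taylor series in $\tau$ of the last coordinate is the formal series
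$$\big(e^{\tau t_1Y_{i_1}}\cdots e^{\tau t_nY_{i_n}}u\big)(x,0).$$
By the choice of the $t_j$ and the Baker–Campbell–Hausdorff formula,
$$\int_{\gamma_\tau}H_\varepsilon=\tau^ka_\xi(x)+O(\tau^{k+1}).$$
The left side is $O(\tau^p)$ by (2.5), and $p>k$. Thus $a_\xi=0$.

The kernel of (4.1) is an ideal containing generators of $\mathfrak r$, so it contains $\mathfrak r$. Consequently $\alpha(\bar\xi)=a_\xi$ defines a smooth $1$-form $\alpha$ on $U$. Since (4.1) preserves brackets,
$$\alpha([X,X'])=X\alpha(X')-X'\alpha(X)\qquad(X,X'\in\mathfrak g),$$
which says that $\alpha$ is closed. The dilations contract $U$ to a point, so $\alpha$ is exact. Therefore $\int_\gamma H_\varepsilon=\int_\gamma\alpha=0$.

**Step 3: existence of solutions for $p>m$.** The ball need not be geodesic, so we use compactness in place of Theorem 3.3. Let $F$ be monotone and $p$-admissible, and suppose that $S=\emptyset$. Decompose $F$ as in (2.7). Then $f$ is bounded below by (iii), and $|H|\le Md$ for some $M$.

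Fix $x_0\in K$ and $T>0$. For each $n$, take a chain from Lemma 2.8 with $\theta=\frac12$, $t=T$ and $\varepsilon=1/n$. By (2.7), its $H$-sum $\Sigma_n$ satisfies
$$\Sigma_n\le-T/2+f(x_0)-\inf f+o(1).$$
For $t\in[0,T]$, let $\gamma_n(t)$ be the first point of this chain at which the accumulated length is at least $t$. Then $d(\gamma_n(s),\gamma_n(t))\le|t-s|+1/n$. As $K$ is compact, the Arzelà–Ascoli argument gives a subsequence converging uniformly to a $1$-Lipschitz curve $\gamma$.

By Lemma 2.4, $\Sigma_n$ differs from the Riemann sum of $H$ along $\gamma_n$ over $N$ equal intervals by $O(N(T/N+1/n)^p)$. Letting $n\to\infty$ and then $N\to\infty$ gives
$$\int_\gamma H\le-T/2+f(x_0)-\inf f.$$
On the other hand, two geodesics through $e$, of total length at most $2$, close $\gamma$ to a loop in $K$. Step 2 then gives $|\int_\gamma H|\le2M$. For large $T$ this is a contradiction. Hence $S\neq\emptyset$, and Theorem 3.1 completes the proof. □

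**Remark 4.3.** A free Carnot group of step $\nu$ and rank at least two has $m=\nu+1$. In particular, the first Heisenberg group has critical exponent $3$. In the higher Heisenberg groups the quadratic relations suffice. Indeed, they identify all the brackets $[X_i,X_i']$ of conjugate generators, and each generator commutes with a pair to which it does not belong. These groups therefore have critical exponent $2$, although their dimension is larger.

Finally, consider the nonsmooth variational inequalities treated in [1], where $F(x,y)=h(x;y-x)$. Let $K$ be a bounded closed convex subset of a Banach space, and let $h(x;\cdot)$ be positively homogeneous, so that (2.2) implies (iv). By Theorem 4.1, if $F$ is monotone and satisfies (2.2) and (i)–(iii) for some $p>2$, then the variational inequality has weak sharp solutions.
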